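\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks[4]

\newtheorem{asmp}{\bf\emph{Assumption}}
\newtheorem{prop}{\bf\emph{Proposition}}
\newtheorem{thm}{\bf\emph{Theorem}}
\newtheorem{lem}{\bf\emph{Lemma}}
\newtheorem{rmk}{\bf\emph{Remark}}
\newtheorem{defn}{\bf\emph{Definition}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
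\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Law}{Law}

\title{\LARGE \bf
Onset of Antagonistic Opinion Dynamics over Large Networks:\\
A Gaussian-Mixture Law for Positive Semidefinite Graphons
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents cooperate, the opinions that first form in saturated nonlinear dynamics over a large random network follow an eigenfunction of the underlying graphon.
This paper treats antagonistic agents without inputs, on networks sampled from a uniformly positive, piecewise Lipschitz, positive semidefinite graphon.
Erd\H{o}s--R\'enyi graphs and assortative planted partitions are examples.
Expected degrees diverge, arbitrarily slowly, and edge probabilities stay away from one.
We prove that opinions form at an attention level where the continuum model still has only the neutral equilibrium, and we identify this threshold through a nonlinear eigenproblem.
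At a fixed rescaled distance $\eps$ above the threshold, with high probability, all stable equilibria have the same opinion distribution up to a relative error $O(\eps)$.
This distribution is an explicit mixture of centered Gaussians, so it has one peak however many communities there are.
If the self weight dominates the sampling noise, higher attention splits the population into two camps separated by a gap.
For block models we also find the critical strength of a weak disassortative perturbation.
Above it, under a simplicity condition, the Gaussians acquire nonzero means and several peaks can appear.
\end{abstract}

\section{INTRODUCTION}
Measured opinions often form continuous histograms whose peaks do not match the communities of the social network.
Xing, Bizyaeva, and Johansson~\cite{XBJ} asked how network structure determines such distributions when interactions are nonlinear.
For cooperative agents on a network sampled from a graphon, their answer near the bifurcation is the leading eigenfunction of the graphon.
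In a block model, each community then concentrates at a single opinion.
They left antagonistic interactions open, as does the sequel~\cite{XBSJ}.

For antagonistic agents, the bottom of the adjacency spectrum matters.
If the graphon has a negative eigenvalue, it again offers a candidate pattern.
Many standard graphons have none, including constant and rank-one graphons, assortative planted partitions, and the two-block example of~\cite{XBJ}.
On such networks the unstable modes are created by the sampling noise.
Soon after the threshold their number is proportional to the network size, so there is no reduction to finitely many modes.
It is then unclear whether the final opinion distribution can be predicted at all.
We show that near the threshold it can, and we compute it.

\subsection{Related Work}
The model is due to Bizyaeva, Franci, and Leonard~\cite{BFL}.
On a fixed graph with a simple smallest eigenvalue, antagonistic opinions bifurcate along the corresponding eigenvector~\cite{BMFL}, in a range of attention that depends on the graph.
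For disassortative block models this bifurcation reveals the communities~\cite{XJ}.
Graphon approximations are known for the cooperative pitchfork~\cite{XBJ,XBSJ} and for nondegenerate steady states of related systems~\cite{BHW}.
They transfer an equilibrium from the continuum to the network.
The equilibria studied here have no continuum counterpart.

The equilibrium equations are related to mean-field equations of spin glasses~\cite{BSY}.
For a quartic model with homogeneous Gaussian couplings, Yamamura, Mabuchi, and Ganguli~\cite{YMG} describe typical critical points by nonrigorous replica and cavity methods.
The closest rigorous results we know are linear.
Nontrivial edge eigenvectors of Erd\H{o}s--R\'enyi graphs with polynomially growing degrees are asymptotically normal~\cite{HHW}.
Almost eigenvectors of random regular graphs have nearly Gaussian entry distributions, possibly with a loss of variance~\cite{BS}.
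Our result concerns all stable solutions of a nonlinear equation on an inhomogeneous graph, and it determines their amplitude as well as their shape.

Several tools are borrowed.
The threshold is the spectral edge of a quadratic vector equation~\cite{AEK,Lehner}.
We compare sparse and Gaussian optimization problems, as in~\cite{DMS,DGZ}, by the Lindeberg method~\cite{Chatterjee}.
Our test vectors are sums over self-avoiding paths, as in~\cite{Massoulie}.
The transition in Theorem~\ref{thm:weak} is a nonlinear counterpart of the spectral transition in spiked matrices~\cite{BBP,MKK}.

\subsection{Contributions}
All results are for antagonistic $\tanh$ dynamics without inputs, under Assumption~\ref{asmp}.
That assumption asks for a uniformly positive, piecewise Lipschitz, positive semidefinite graphon, diverging expected degrees, and edge probabilities bounded away from one.
No logarithmic lower bound on the degrees is needed.

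We first locate the attention threshold at which a positive fraction of the agents form opinions (Theorem~\ref{thm:threshold}).
The main result is a pitchfork bifurcation at the level of distributions (Theorem~\ref{thm:law}).
At rescaled distance $\eps$ above the threshold, in every stable equilibrium, the rescaled opinions near position $y$ are distributed approximately as a centered Gaussian of variance $\eps q(y)$.
The profile $q$ solves a nonlinear eigenproblem for the edge variances.
The relative error is $O(\eps)$, as in a classical pitchfork.

Two further results give mechanisms for several peaks.
When the self weight dominates the sampling noise, a gap opens around the neutral opinion before the continuum model bifurcates (Theorem~\ref{thm:gap}).
In block models, weak disassortative structure leaves the onset law unchanged below an explicit critical strength.
Above that strength it shifts the means, provided the critical mode is simple (Theorem~\ref{thm:weak}).

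\subsection{Outline}
Section~\ref{sec:prel} sets up the model and the problem.
Section~\ref{sec:results} states the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} lists what remains open.
Proofs are in the Appendix.

\subsubsection*{\bf Notation}
Let $\mI\Let[0,1]$, $y_i\Let i/N$, and $\mB_i\Let((i-1)/N,i/N]$.
A vector $\bz\in\RR^N$ is identified with the step function equal to $z_i$ on $\mB_i$.
Thus $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $L^p(\mI)$, and $\|\bz\|_p^p=\frac1N\sum_i|z_i|^p$.
For an $N\times N$ matrix, $\|B\|$ is the spectral norm, $\tr B\Let\frac1N\sum_i[B]_{ii}$ is the \emph{normalized} trace, and $\|B\|_F^2\Let\tr BB^\top$.
The coordinate projection onto a set $\mS$ is $\Pi_\mS$.
A kernel $K$ defines the operator $T_Kf\Let\int K(\cdot,y)f(y)dy$.
The joint distribution of positions and opinions is $\mu_\bz\Let\frac1N\sum_i\delta_{(y_i,z_i)}$, and $d_2$ is the quadratic Wasserstein distance.
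Throughout, $Y$ is uniform on $\mI$, and $Z$ is standard normal and independent of $Y$.
``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

\section{Preliminaries and Problem Statement}\label{sec:prel}

\subsection{Nonlinear Opinion Dynamics}
Let $A$ be the adjacency matrix of a simple undirected graph on $N$ agents, and let $\Delta>0$ be a degree scale.
Opinions evolve by
\begin{equation}\label{eq:model}
\dot\bx=-\bar d\,\bx+u\tanh\Big(\alpha\bx+\frac{\gamma}{\Delta}A\bx\Big),
\end{equation}
where $\tanh$ acts entrywise.
The parameters are the damping $\bar d>0$, the attention $u>0$, the self weight $\alpha\ge0$, and the influence weight $\gamma$.
\emph{We assume $\gamma<0$ throughout.}
The parameters may depend on $N$.

We call an equilibrium \emph{stable} if its Jacobian has no eigenvalue with positive real part.
Every Lyapunov stable equilibrium qualifies.
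By the following standard fact, a statement about all stable equilibria is also a statement about final opinions.

\begin{prop}[Final opinions]\label{prop:conv}
Every solution of~\eqref{eq:model} converges.
For Lebesgue almost every initial condition, the limit is a stable equilibrium.
\end{prop}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\subsection{Graphons and Random Graphs}
A graphon is a symmetric measurable kernel $W\colon\mI^2\to[0,1]$.
We use the sampling scheme of~\cite{XBJ}.

\begin{defn}[Random graph model]
For a kernel $K$, let $\bar K$ be the matrix with entries $N^2\int_{\mB_i\times\mB_j}K$.
Given $\kappa_N\in(0,1]$, a graph sampled from $W$ contains each edge $\{i,j\}$, $i\ne j$, independently with probability $\kappa_N[\bar W]_{ij}$.
We set $\Delta\Let N\kappa_N$.
\end{defn}

\begin{asmp}\label{asmp}~
\begin{enumerate}
\item There is a partition of $\mI$ into finitely many intervals $\mI_k$ of positive length such that $W$ is Lipschitz on every $\mI_k\times\mI_l$. Moreover, $W\ge\eps_W>0$.
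\item The operator $T_W$ is positive semidefinite.
\item $\Delta\to\infty$ and $\kappa_N\to\kappa\in[0,1]$, with $\kappa\sup W<1$.
\end{enumerate}
\end{asmp}

The first condition is the one used in~\cite{XBJ}.
The edge variances are described by the kernel
\[
V\Let W(1-\kappa W),
\]
which is piecewise Lipschitz and satisfies $0<c_V\le V\le1$ for a constant $c_V$.

\subsection{Problem Formulation}
The continuum model of~\cite{XBJ} is
\begin{equation}\label{eq:continuum}
\partial_t\theta=-\bar d\,\theta+u\tanh(\alpha\theta+\gamma T_W\theta).
\end{equation}
At an equilibrium, $s=\bar d\theta/u$ satisfies
\[
(\bar d/u)\langle s,\artanh s\rangle=\alpha\|s\|_2^2+\gamma\langle s,T_Ws\rangle\le\alpha\|s\|_2^2 .
\]
Hence zero is the only equilibrium of~\eqref{eq:continuum} when $u\alpha\le\bar d$.
For $\alpha=0$ this covers every $u$.

We parametrize this range of attention by $\lambda\ge0$, with $\lambda>0$ if $\alpha=0$, and rescale the opinions:
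\begin{equation}\label{eq:scaling}
\begin{gathered}
u=u_N(\lambda)\Let\frac{\bar d}{\alpha+|\gamma|\lambda/\sqrt\Delta},\\
\beta\Let\lambda+\frac{\alpha\sqrt\Delta}{|\gamma|},\qquad
\bz\Let\sqrt\beta\,\frac{\bar d}{u}\,\bx .
\end{gathered}
\end{equation}
Higher attention corresponds to smaller $\lambda$.
Put $M\Let-A/\sqrt\Delta$ and $\phi(t)\Let\beta^{3/2}\artanh(t/\sqrt\beta)-\beta t$.
The equilibria of~\eqref{eq:model} are the solutions of
\begin{equation}\label{eq:equil}
M\bz=\lambda\bz+\phi(\bz).
\end{equation}
The Jacobian at an equilibrium is a positive diagonal matrix times $M-\lambda I-\diag\phi'(\bz)$.
So the equilibrium is stable exactly when
\begin{equation}\label{eq:stable}
M\preceq\lambda I+\diag\phi'(\bz).
\end{equation}
Since $\phi'(t)=t^2/(1-t^2/\beta)$, we have $t\phi(t)\ge t^4/3$, and
\begin{equation}\label{eq:phi}
\phi'(t)\le t^2+2t^4/\beta\le2t^2\quad\text{if }t^2\le\beta/2 .
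\end{equation}

{\bf Problem.}
In the range where~\eqref{eq:continuum} has only the neutral equilibrium, determine from $W$ when the sampled network forms opinions, and find their distribution.

\section{Main Results}\label{sec:results}
Sections~\ref{sec:threshold} and~\ref{sec:law} give the threshold and the onset distribution.
Section~\ref{sec:peaks} treats distributions with several peaks.

\subsection{The Attention Threshold}\label{sec:threshold}
The following problem replaces the linear eigenproblem of the cooperative case.
For a bounded function $g$, write $F_gf\Let g\,T_V(gf)$.

\begin{prop}[Nonlinear eigenproblem]\label{prop:eig}
Under Assumption~\ref{asmp}, there is a unique triple $(\Lambda,g,q)$, with $\Lambda>0$ and with functions $g,q$ bounded between positive constants, such that
\begin{equation}\label{eq:eig}
\frac1g+T_Vg=\Lambda,\quad q=g^2\,T_Vq,\quad\int q=\int q^2 .
\end{equation}
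The functions are piecewise Lipschitz, and $1$ is a simple eigenvalue of $F_g$.
Moreover,
\begin{equation}\label{eq:var}
\Lambda=\max\Big\{2\int\sqrt{r\,T_Vr}\;:\;r\ge0,\ \int r=1\Big\},
\end{equation}
and the unique maximizer is $q/\int q$.
The function $q$ is constant if and only if $T_V1$ is constant.

For $\lambda>\Lambda$, the equation $1/f+T_Vf=\lambda$ has a smallest bounded positive solution $g_\lambda$, and $\|F_{g_\lambda}\|<1$.
With $g_\Lambda\Let g$, each value $g_\lambda(y)$ decreases strictly and continuously to zero on $[\Lambda,\infty)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\begin{thm}[Threshold]\label{thm:threshold}
Let Assumption~\ref{asmp} hold, fix $\lambda>0$, and let $u=u_N(\lambda)$.
\begin{enumerate}
\item If $\lambda\ge\Lambda$, the supremum of $\|\bz\|_4$ over all equilibria tends to zero in probability.
\item If $\lambda<\Lambda$, there are $c,C>0$ such that w.h.p.\ every stable equilibrium satisfies $c\le\|\bz\|_2\le\|\bz\|_4\le C$.
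\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus $u_N(\Lambda)$ is the threshold beyond which a positive fraction of the agents hold rescaled opinions of order one.
The first part allows nonzero equilibria concentrated on few agents, for instance around high-degree agents in a very sparse graph.

\subsection{The Opinion Distribution at Onset}\label{sec:law}

\begin{thm}[Gaussian-mixture law]\label{thm:law}
Let Assumption~\ref{asmp} hold.
There is a constant $C$, depending only on $W$ and $\kappa$, with the following property.
Fix $0<\eps\le\Lambda/2$ and let $u=u_N(\Lambda-\eps)$.
Then w.h.p.\ every stable equilibrium satisfies
\[
d_2\Big(\mu_{\bz/\sqrt\eps},\ \Law\big(Y,\sqrt{q(Y)}\,Z\big)\Big)\le C\eps .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By Proposition~\ref{prop:conv}, on the same event the bound holds for the final opinions from almost every initial condition.
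The distribution of the values $z_i/\sqrt\eps$ is therefore close to the one with density
\[
t\mapsto\int_\mI\frac{e^{-t^2/(2q(y))}}{\sqrt{2\pi q(y)}}\,dy .
\]
This density is smooth and even, and has a single peak.
The position of an agent affects the typical strength of its opinion, but favors neither sign.
The kurtosis is $3\int q^2/(\int q)^2$, so the density is Gaussian exactly when $T_V1$ is constant.

The proof matches two inequalities.
The equilibrium equation forces $\bz$ nearly to maximize the Rayleigh quotient of $M$.
A transport inequality (Lemma~\ref{lem:transport}) turns this into approximate Gaussianity and an upper bound on the amplitude.
Stability gives a lower bound on the amplitude (Lemma~\ref{lem:stab}).
The bounds agree because the Gaussian fourth moment $3$ cancels the coefficient $1/3$ in $\phi(t)\approx t^3/3$.

\begin{rmk}[Scales]
If $\alpha=0$, then $u/u_N(\Lambda)=\Lambda/(\Lambda-\eps)$ and $\bar d\bx/u=\bz/\sqrt{\Lambda-\eps}$.
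The theorem then describes opinions that are a fixed fraction of their saturation value, at a fixed multiple of the threshold.
The same holds asymptotically when $\alpha$ and the edge weight $\gamma/\Delta$ are fixed, as in~\cite{BFL}.
If instead $\bar d$, $\alpha>0$, and $\gamma$ are fixed, the attention window has width of order $\Delta^{-1/2}$, and the opinions have size of order $\Delta^{-1/4}$.
\end{rmk}

\subsection{Distributions with Several Peaks}\label{sec:peaks}
The first mechanism needs no communities.
Its hypothesis on the weights holds, in particular, for fixed $\alpha>0$ and $\gamma<0$.

\begin{thm}[Two camps]\label{thm:gap}
Let Assumption~\ref{asmp} hold, and suppose $\alpha\sqrt\Delta/|\gamma|\to\infty$.
There are $\lambda_0,c_0>0$, depending only on $W$ and $\kappa$, with the following property.
Fix $\lambda\in[0,\lambda_0]$ and $\delta>0$, and let $u=u_N(\lambda)$.
Then w.h.p.\ every stable equilibrium has at most $\delta N$ agents with $z_i\in[-c_0,c_0]$, and at least $c_0N$ agents on each side of this interval.
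\end{thm}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

So the passage from neutrality, through a bell-shaped distribution, to two separated camps takes place while~\eqref{eq:continuum} still has only the zero equilibrium.

The second mechanism is disassortative structure of the same size as the noise.
Let $U$ be a symmetric kernel, and define for $\lambda\ge\Lambda$
\[
\vartheta(\lambda)\Let\sup\Big\{\langle m,T_Um\rangle:\ T_Wm=0,\ \int\frac{m^2}{g_\lambda}\le1\Big\}.
\]

\begin{thm}[Weak communities]\label{thm:weak}
Let Assumption~\ref{asmp} hold, and let $W$ and $U$ be constant on every $\mI_k\times\mI_l$.
Sample the graph from $W-U/\sqrt\Delta$, assumed to take values in $[0,1]$.
\begin{enumerate}
\item If $\vartheta(\Lambda)<1$, Theorems~\ref{thm:threshold} and~\ref{thm:law} hold with the same $\Lambda$ and $q$, and with constants that also depend on $U$.
\item If $\vartheta(\Lambda)>1$, there is a unique $\Lambda_1>\Lambda$ with $\vartheta(\Lambda_1)=1$.
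Suppose that the maximizer at $\Lambda_1$ is unique up to sign.
Define a multiple $m_*$ of it and a function $\sigma_*>0$ by
\[
\sigma_*^2=g_{\Lambda_1}^2T_V(m_*^2+\sigma_*^2),\qquad\int(m_*^2+\sigma_*^2)=1 .
\]
For fixed $\lambda\ge\Lambda_1$, the first conclusion of Theorem~\ref{thm:threshold} holds.
For fixed $\lambda=\Lambda_1-\eps\in(0,\Lambda_1)$ and any positive sequence $\delta_N\to0$, w.h.p.\ every stable equilibrium satisfies $\|\bz\|_2>\delta_N$ and
\[
\min_\pm d_2\big(\mu_{\bz/\|\bz\|_2},\nu_\pm\big)\le C\sqrt\eps .
\]
Here $\nu_\pm\Let\Law(Y,\pm m_*(Y)+\sigma_*(Y)Z)$, and $C$ depends only on $W$, $U$, and $\kappa$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:main} and~\ref{app:weak}.
\end{proof}

\section{Examples}\label{sec:examples}
\emph{No communities.}
Let $W\equiv w\in(0,1)$ and $v\Let w(1-\kappa w)$.
Then $\Lambda=2\sqrt v$ and $q\equiv1$, so the onset law of $z_i/\sqrt\eps$ is standard normal.

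\emph{The two-block graphon of~\cite{XBJ}.}
The blocks have masses $0.9$ and $0.1$, internal values $0.1$ and $0.5$, and cross value $0.2$.
This graphon is positive semidefinite, since $0.1\cdot0.5>0.2^2$.
Take $\kappa=0$ and put $\rho=q_2/q_1$.
Then~\eqref{eq:eig} reduces to
\begin{gather*}
g_1^{-2}=0.09+0.02\rho,\qquad g_2^{-2}=0.05+0.18/\rho,\\
g_1^{-1}-g_2^{-1}=0.09g_1+0.03g_2 .
\end{gather*}
The solution has $\rho\approx10.2$, $\Lambda\approx0.785$, $q_1\approx0.17$, and $q_2\approx1.73$.
Cooperative agents on this network form two clusters~\cite{XBJ}.
Antagonistic agents form a single peak at onset, and the small community supplies its tails.

\emph{Two weak communities.}
In the first example, add $U(y,y')=b\sqrt v\,\chi(y)\chi(y')$, where $b\ge0$ and $\chi=\pm1$ on the two halves of $\mI$.
Then $\vartheta(\Lambda)=b$.
For $b<1$ the onset law is still standard normal.
For $b>1$ we get $\Lambda_1=\sqrt v\,(b+1/b)$.
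The normalized onset law is then the equal mixture of two Gaussians with means $\pm\sqrt{1-b^{-2}}$ and variance $b^{-2}$.
It has two peaks exactly when $b>\sqrt2$.
As $b\to\infty$, it tends to the two atoms given by the eigenfunction $\chi$.

\section{Conclusions}\label{sec:conclusion}
Under Assumption~\ref{asmp}, antagonistic opinions first form through the fluctuations of the sampled network.
The graphon still determines their threshold, amplitude, and distribution, by way of the nonlinear problem~\eqref{eq:eig}.
The results keep $\eps$ fixed as $N\to\infty$, and they give neither a rate in $N$ nor a bound on the settling time.
Nonzero inputs, and the set of possible distributions far from onset, remain open.

\appendix

\subsection{Proofs of Propositions~\ref{prop:conv} and~\ref{prop:eig}}\label{app:props}
\emph{Proposition~\ref{prop:conv}.}
Put $K=\alpha I+\gamma A/\Delta$ and $\bs=\tanh(K\bx)$.
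Then $\dot\bs=-\diag(1-s_i^2)\nabla\mathcal E(\bs)$, where
\[
\mathcal E(\bs)=\bar d\sum_i\int_0^{s_i}\artanh t\,dt-\frac u2\,\bs^\top K\bs .
\]
As $\bx$ is bounded, $\bs$ stays in a compact subset of $(-1,1)^N$.
By {\L}ojasiewicz's theorem for analytic gradient systems~\cite{AMA}, $\bs$ converges.
So does $\bx$, since $\dot\bx=-\bar d\bx+u\bs$.
By the center-stable manifold theorem~\cite{Shub}, an equilibrium that is not stable has a neighborhood in which only a null set of points can remain forever.
Countably many such neighborhoods cover all these equilibria, and the flow preserves null sets.
This proves the second claim.

\emph{Proposition~\ref{prop:eig}.}
Call a bounded $f>0$ a supersolution at $\lambda$ if $1/f+T_Vf\le\lambda$.
The constant $2/\lambda$ is one if $\lambda\ge2$.
Integration shows that any supersolution has $\lambda\ge2\sqrt{c_V}$.
Let $\Lambda$ be the infimum of the values that admit one.
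For $\lambda>\Lambda$, the iterates of $f\mapsto1/(\lambda-T_Vf)$ from $0$ increase and stay below every supersolution.
Their limit $g_\lambda\ge1/\lambda$ is a solution and is the smallest supersolution.
The set of admissible pairs $(\lambda,f)$ is convex, so $g_\lambda(y)$ is convex, hence continuous, in $\lambda>\Lambda$.

For $\Lambda<\lambda'<\lambda$, the difference $h=g_{\lambda'}-g_\lambda\ge0$ satisfies
\[
h=g_\lambda g_{\lambda'}(\lambda-\lambda'+T_Vh)\ge g_\lambda^2T_Vh+(\lambda-\lambda')/\lambda^2 .
\]
This gives strict monotonicity.
The Schur test with $h/g_\lambda$ gives $\|F_{g_\lambda}\|<1$.

We next bound $g_\lambda$ uniformly, following~\cite{AEK}.
From $c_V\|g_\lambda\|_2^4\le\langle g_\lambda,F_{g_\lambda}g_\lambda\rangle\le\|g_\lambda\|_2^2$ we get $\|g_\lambda\|_2^2\le1/c_V$.
Thus $1/g_\lambda=\lambda-T_Vg_\lambda$ is Lipschitz on each $\mI_k$, with a constant $C$ independent of $\lambda$.
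If $\ell$ is the least length of these intervals, then for every $y$
\[
\frac1{c_V}\ge\int_0^{\ell/2}\frac{dt}{(1/g_\lambda(y)+Ct)^2}.
\]
The integral diverges as $g_\lambda(y)\to\infty$, so $g_\lambda$ is uniformly bounded.

Hence $g\Let\lim_{\lambda\downarrow\Lambda}g_\lambda$ solves the equation at $\Lambda$, and $\|F_g\|\le1$.
If $\|F_g\|<1$, there is a bounded $h$ with $h=1+g^2T_Vh$.
Then $f=g+th$ satisfies $1/f+T_Vf=\Lambda-t/g^2+O(t^2)$, contradicting the definition of $\Lambda$.
So $\|F_g\|=1$.
The operator $F_g$ is compact and self-adjoint with a positive kernel.
By the Perron--Frobenius theorem, $1$ is a simple eigenvalue with a positive eigenfunction $\psi$.
A suitable multiple $q$ of $g\psi$ satisfies~\eqref{eq:eig}, and these equations give the stated bounds and regularity.

For a probability density $r$, integrate the inequality $2\sqrt{rT_Vr}\le r/g+gT_Vr$.
By the symmetry of $V$, the right side integrates to $\Lambda$.
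Equality holds exactly when $r=g^2T_Vr$, that is, when $r$ is a multiple of $q$.
This proves~\eqref{eq:var}.
The same computation applies to any triple solving~\eqref{eq:eig}.
It therefore determines $\Lambda$, then $q$, and then $g^2=q/T_Vq$.

Finally, let $v=T_V1$.
If $v$ is constant, the triple is $(2\sqrt v,v^{-1/2},1)$.
If $q$ is constant, then $g=v^{-1/2}$ and $\Lambda=\sqrt v+T_V(v^{-1/2})$.
This gives $2\sqrt{\sup v}\le\Lambda\le2\sqrt{\inf v}$, so $v$ is constant.

\subsection{Estimates for the Random Graph}\label{app:graph}
From now on the graph is sampled from $W-U/\sqrt\Delta$, with $U=0$ except in Theorem~\ref{thm:weak}.
Unless indicated otherwise, $c,C>0$ depend only on $W$, $U$, and $\kappa$.
The symbols $o_P(1)$ and $O_P(1)$ denote terms that vanish, or are bounded, in probability, uniformly over the equilibria and index sets under discussion.

The matrix $J\Let M-\EE M$ has zero diagonal and independent centered entries above it.
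For $n\ge2$,
\begin{equation}\label{eq:mom}
\EE|J_{ij}|^n\le\frac{\Delta^{1-n/2}}{N},\qquad N\EE J_{ij}^2=V(y_i,y_j)+o(1).
\end{equation}
The second estimate is uniform in $i\ne j$, apart from the boundedly many indices whose cells meet two intervals $\mI_k$.

The matrix $\EE M$ is the sum of $-\sqrt\Delta\,\bar W/N$, of $\bar U/N$, and of a diagonal matrix with entries in $[0,\sqrt\Delta/N]$.
Hence
\begin{multline}\label{eq:mean}
\langle\bz,(\EE M)\bz\rangle=-\sqrt\Delta\langle\bz,T_W\bz\rangle+\langle\bz,T_U\bz\rangle\\+o(1)\|\bz\|_2^2 .
\end{multline}
Each of the three summands has singular values that sum to $O(\sqrt N)$.
For the first, this holds because $\bar W\succeq0$ has diagonal entries at most one.
For the second, use the Cauchy--Schwarz inequality and the boundedness of $U$.
Therefore, for every matrix $B$,
\begin{equation}\label{eq:trace}
|\tr B^\top(\EE M)B|\le CN^{-1/2}\|B\|^2 .
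\end{equation}

\begin{lem}\label{lem:split}
We can write $J=J'+J''$, with symmetric summands of zero diagonal, so that $\|J'\|\le C$ w.h.p.\ and
\[
\|J''\|_F\le\eta_N,\qquad|\langle\bz,J''\bz\rangle|\le\eta_N\|\bz\|_4^2\quad\text{for all }\bz,
\]
where $\eta_N=o_P(1)$.
\end{lem}
\begin{proof}
We use~\cite[Theorem~2.1]{LLV}.
With $d=N\max_{ij}\EE[A]_{ij}$, it states that the following holds with probability at least $1-1/N$.
If the edges at any set of at most $10N/d$ vertices are deleted, leaving an adjacency matrix $A'$ with maximum degree $d'$, then $\|A'-\EE A\|\le C(\sqrt d+\sqrt{d'})$.

Here $d\le\Delta$.
Delete the edges at all vertices of degree above $2\Delta$.
By Chernoff's bound their expected number is at most $Ne^{-\Delta/3}$, so the theorem applies w.h.p.
Set $J'=(\EE A-A')/\sqrt\Delta$.

Let $h_i$ be the number of deleted edges at $i$.
If $h_i>0$, then $i$ or one of its neighbors has degree above $2\Delta$.
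So $\PP(h_i>0)\le C\Delta e^{-c\Delta}$.
Since $\EE h_i^4\le C\Delta^4$, we get $\EE h_i^2\to0$ uniformly in $i$.
Take $\eta_N=\|h\|_2$.
The claims follow from $\|J''\|_F^2\le\|h\|_1\le\eta_N^2$ and $|\langle\bz,J''\bz\rangle|\le\frac1N\sum_ih_iz_i^2$.
\end{proof}

Fix $\lambda'\ge\Lambda$.
In the rest of this subsection write $g=g_{\lambda'}$, $G=\diag g(y_i)$, and $H=\diag(T_Vg)(y_i)$, so that $G^{-1}+H=\lambda'I$.
Set $P_{-1}=0$, $P_0=I$, and
\[
[P_k]_{ij}\Let\sum\prod_{t=0}^{k-1}g(y_{i_t})J_{i_ti_{t+1}},
\]
where the sum is over paths of distinct vertices $i=i_0,\dots,i_k=j$.
Let $R_k\Let JP_k-G^{-1}P_{k+1}-HP_{k-1}$, so that $R_0=0$.
Summing over $k$ gives
\begin{multline}\label{eq:telescope}
(\lambda'I-J)\sum_{k<L}P_k\\=G^{-1}(I-P_L)+HP_{L-1}-\sum_{k<L}R_k .
\end{multline}

\begin{lem}\label{lem:paths}
Fix $k,l\ge0$ and a piecewise Lipschitz function $f$.
Let $\bff=(f(y_i))_i$ and $f_k=(g^2T_V)^kf$.
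Then:
\begin{enumerate}
\item $\frac1N\sum_i\EE\big([P_k\diag(\bff)P_l^\top]_{ii}-\delta_{kl}f_k(y_i)\big)^2\to0$.
\item $\EE\|R_k\|_F^2\to0$ and $\EE\|R_k\bff\|_2^2\to0$.
\item $\EE\tr(P_kP_k^\top)^4=O(1)$.
\item If $k\ge1$, then $\EE\|P_k\bff\|_4^4\to3\|(g^2T_V)^k(f^2)\|_2^2$, and $\EE\langle h,P_k\bff\rangle^2\to0$ for every bounded function $h$.
\end{enumerate}
\end{lem}
\begin{proof}
Expand each moment as a sum over walks from a root $i$, and group the terms by which indices coincide.
Each pattern is a connected multigraph.
If it has $v$ vertices, it has at most $N^{v-1}$ labelings and at least $v-1$ distinct edges.
A pattern with an edge used once has zero expectation.
By~\eqref{eq:mom}, every pattern contributes $O(1)$.
It contributes $o(1)$ unless it is a tree with every edge used exactly twice.
For all but boundedly many roots, such a doubled tree contributes the corresponding integral with kernel $V$, up to a uniform $o(1)$.
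In particular, the third claim holds.

In a tree, two paths with the same endpoints coincide.
Thus the mean of the diagonal entry in the first claim comes from one doubled path, and equals $\delta_{kl}f_k(y_i)+o(1)$.
Its second moment comes from two doubled paths that share only the root, and equals $\delta_{kl}f_k(y_i)^2+o(1)$.
This proves the first claim.

For the second, $[JP_k]_{ij}$ sums over a step $i\to i_0$ followed by a path $i_0,\dots,i_k=j$.
The paths that avoid $i$ give $[G^{-1}P_{k+1}]_{ij}$.
The terms with $i_t=i$ for some $t\ge2$ contain a cycle, so they are negligible in both mean squares.
The terms with $i_1=i$, minus $[HP_{k-1}]_{ij}$, equal
\[
\sum_\pi\operatorname{wt}(\pi)\Big(\sum_{n\notin\pi}g(y_n)J_{in}^2-(T_Vg)(y_i)\Big),
\]
where $\pi$ runs over the paths in $[P_{k-1}]_{ij}$ and $\operatorname{wt}(\pi)$ is the weight of $\pi$.
In either mean square, a doubled tree arises only if the two paths coincide and the pendant edges $\{i,n\}$ are distinct.
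Each pendant edge then contributes the factor $(T_Vg)(y_i)$.
The four terms of the square therefore cancel in the limit.

For the fourth claim, four paths of length $k$ from the root form a doubled tree only if they split into two identical pairs that share only the root.
There are three such pairings.
Finally, the weights of two paths are uncorrelated unless the paths are equal or are reverses of each other.
Hence $\EE\langle h,P_k\bff\rangle^2=O(N^{-2}N^{k+1}N^{-k})=O(1/N)$.
\end{proof}

\subsection{The Stability and Transport Inequalities}
Write $Q\Let\int q=\int q^2$ and $q_i\Let q(y_i)$.

\begin{lem}[Stability inequality]\label{lem:stab}
Fix $\lambda=\Lambda-\eps\in(0,\Lambda)$.
Every stable equilibrium satisfies
\[
\eps Q\le\frac1N\sum_iq_iz_i^2+C\|\bz\|_4^4+o_P(1),
\]
where $C$ depends on $\lambda$ only through a positive lower bound $\underline\lambda\le\lambda$.
\end{lem}
\begin{proof}
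Take $\lambda'=\Lambda$, fix $L$, and set
\[
B=L^{-1/2}\sum_{k<L}P_k\diag(\sqrt{q_i}),\qquad K=\Lambda I-J .
\]
Since $g^2T_Vq=q$, Lemma~\ref{lem:paths} and~\eqref{eq:telescope} give
\begin{gather*}
\frac1N\sum_i\big|[BB^\top]_{ii}-q_i\big|=o_P(1),\\
\|KB\|_F\le CL^{-1/2}+o_P(1),
\end{gather*}
with $C$ independent of $L$.
The third claim of that lemma also gives $\|BB^\top\|_F=O_P(1)$ and $\|B\|^2=O_P(N^{1/4})$.

Let $\mS=\{i:z_i^2\le\underline\lambda/2\}$, $\Pi=\Pi_\mS$, and $\Pi'=I-\Pi$.
Then $|\mS^c|/N\le C\|\bz\|_4^4$.
Test~\eqref{eq:stable} on the columns of $\Pi B$.
By~\eqref{eq:trace},
\begin{multline*}
0\le\frac1N\sum_{i\in\mS}(\phi'(z_i)-\eps)[BB^\top]_{ii}\\+\tr B^\top\Pi K\Pi B+o_P(1).
\end{multline*}
As $\beta\ge\underline\lambda$, the bound~\eqref{eq:phi} applies on $\mS$.
So the first term is at most $\frac1N\sum_iq_iz_i^2-\eps Q+C\|\bz\|_4^4+o_P(1)$.
For the second, use $\Pi K\Pi=\Pi'K\Pi'+\Pi K-K\Pi'$.
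By Lemma~\ref{lem:split}, w.h.p.\ it is at most
\begin{multline*}
\frac CN\sum_{i\notin\mS}[BB^\top]_{ii}+\eta_N\|BB^\top\|_F+2\|B\|_F\|KB\|_F\\
\le C\|\bz\|_4^4+CL^{-1/2}+o_P(1).
\end{multline*}
The matrix $B$ does not depend on $\bz$, so all errors are uniform.
Since $L$ is arbitrary, the lemma follows.
\end{proof}

For a sequence of vectors $\bz=\bz^{(N)}$, write $\bz\to(Y,X)$ if $\|\bz\|_4$ is bounded and $\mu_\bz\to\Law(Y,X)$ weakly.
The convergence then also holds in $d_2$.
Every sequence with bounded $\|\bz\|_4$ has a subsequence of this kind.
For a limit, put
\[
m(y)=\EE[X\mid Y=y],\qquad r(y)=\EE[X^2\mid Y=y].
\]
We place all the random graphs on one probability space.

\begin{lem}[Transport inequality]\label{lem:transport}
Every sequence of network sizes has a subsequence along which the following holds almost surely.
Whenever $\bz\to(Y,X)$ along a further subsequence, there is a coupling with a standard normal $Z$, independent of $Y$, such that
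\begin{equation}\label{eq:transport}
\limsup\langle\bz,J\bz\rangle\le2\,\EE\big[\sqrt{(T_Vr)(Y)}\,XZ\big].
\end{equation}
The vectors $\bz$ may depend on the graph.
\end{lem}
\begin{proof}
Let $\Psi$ be the maximum of the right side over all such couplings.
It is attained by weak compactness.
It is continuous under $L^2$ perturbations of $X$, as one sees by gluing couplings and using $\sup|T_Vr-T_Vr'|\le\EE|X^2-X'^2|$.

\emph{Step 1: finitely many values.}
Choose the subsequence so that, almost surely, $\|J'\|\le C$ eventually and $\eta_N\to0$.
Round the entries of $\bz$ toward zero onto $\Gamma=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$.
This moves $\bz$ by at most $(1+\|\bz\|_4^2)/n$ in $\|\cdot\|_2$.
By Lemma~\ref{lem:split}, it changes $\langle\bz,J\bz\rangle$ by $O(1/n)+o(1)$.
Take a joint subsequential limit of $\bz$ and its rounding, and use the continuity of $\Psi$.
It then suffices to treat $\bz\in\Gamma^N$ for each fixed $n$.
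Constants in the rest of this proof may depend on $n$.

\emph{Step 2: deterministic sets.}
For a nonempty $\mT\subset\Gamma^N$, put $\Phi(\mT)=\max_{\bz\in\mT}\langle\bz,J\bz\rangle$.
This function is $C/N$-Lipschitz in each $J_{ij}$.
By the Efron--Stein inequality, its variance is at most $C/N$.
Thin the subsequence so that $\sum1/N<\infty$.
Then, almost surely, $\Phi(\mT)-\EE\Phi(\mT)\to0$ for all the sets $\mT=\{\bz\in\Gamma^N:\mu_\bz\in O\}$, where $O$ ranges over a countable base of the weak topology.

Shrink $O$ to the limit law and take a diagonal sequence.
It remains to prove $\limsup\EE\Phi(\mT)\le\Psi$ for deterministic sets $\mT=\mT_N$ on which $\mu_\bz$ converges uniformly to a given $\Law(Y,X)$.

\emph{Step 3: Gaussian entries.}
The function $(tN)^{-1}\log\sum_{\bz\in\mT}e^{tN\langle\bz,J\bz\rangle}$ is within $C/t$ of $\Phi(\mT)$.
Its third derivative in each $J_{ij}$ is at most $Ct^2/N$ in absolute value.
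Replace the entries one at a time by centered Gaussians of the same variances.
By Taylor's formula and~\eqref{eq:mom}, its expectation changes by at most $Ct^2/\sqrt\Delta$.
With $t=\Delta^{1/6}$ both errors vanish, so we may assume that $J$ is Gaussian.

\emph{Step 4: comparison with a linear process.}
Put $v_{ij}=N\EE J_{ij}^2$ and $\rho_i(\bz)=\frac1N\sum_jv_{ij}z_j^2$.
By~\eqref{eq:mom} and the piecewise Lipschitz property of $V$,
\[
\sup_{\bz\in\mT}\frac1N\sum_i|\rho_i(\bz)-(T_Vr)(y_i)|\to0 .
\]
For $\bz,\bz'\in\mT$, let $e_i=z_i-z_i'$ and $s_i=z_i+z_i'$.
Then $z_iz_j-z_i'z_j'=(e_is_j+s_ie_j)/2$ and $s_j^2\le2(z_j^2+z_j'^2)$.
So the process $\mathcal H(\bz)=N\langle\bz,J\bz\rangle$ satisfies
\begin{align*}
&\EE(\mathcal H(\bz)-\mathcal H(\bz'))^2=\frac2N\sum_{i,j}v_{ij}(z_iz_j-z_i'z_j')^2\\
&\quad\le2\sum_ie_i^2\big(\rho_i(\bz)+\rho_i(\bz')\big)+\sum_ie_is_i\big(\rho_i(\bz)-\rho_i(\bz')\big)\\
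&\quad\le4\sum_i(T_Vr)(y_i)e_i^2+\delta_NN,
\end{align*}
with $\delta_N\to0$.
For $\bz\ne\bz'$, this is at most the increment variance of
\[
\mathcal L(\bz)=2\sum_i\sqrt{(T_Vr)(y_i)}\,\zeta_iz_i+\sqrt{\delta_NN}\,\xi_\bz,
\]
where the $\zeta_i$ and $\xi_\bz$ are independent standard normals.
The Sudakov--Fernique inequality~\cite[Theorem~7.2.11]{Vershynin} states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum.
Thus $N\EE\Phi(\mT)\le\EE\max_\mT\mathcal L$.

Since $\EE\max_\bz\xi_\bz\le\sqrt{2N\log|\Gamma|}$, the second term of $\mathcal L$ contributes $o(N)$.
Almost surely, the empirical law of $(y_i,\zeta_i)$ tends to $\Law(Y,Z)$ in $d_2$.
Hence every limit of the empirical laws of $(y_i,z_i,\zeta_i)$, with $\bz\in\mT$, is an admissible coupling.
The maximum of the first term, divided by $N$, therefore has upper limit at most $\Psi$.
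It is bounded in absolute value by $C\|\zeta\|_2$, which is uniformly integrable, so the same holds for its expectation.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:law} and of Theorem~\ref{thm:weak}, Part 1}\label{app:main}
\emph{Step 1: limits of equilibria.}
Take the inner product of~\eqref{eq:equil} with $\bz$, and use~\eqref{eq:mean}:
\begin{multline}\label{eq:energy}
\lambda\|\bz\|_2^2+\tfrac13\|\bz\|_4^4+\sqrt\Delta\langle\bz,T_W\bz\rangle\\
\le\langle\bz,J\bz\rangle+\langle\bz,T_U\bz\rangle+o(1)\|\bz\|_2^2 .
\end{multline}
By Lemma~\ref{lem:split}, w.h.p.\ the right side is at most $C\|\bz\|_4^2$.
So, for $\lambda\ge0$, w.h.p.\ all equilibria satisfy
\begin{equation}\label{eq:apriori}
\|\bz\|_4\le C_0,\qquad\langle\bz,T_W\bz\rangle\le C/\sqrt\Delta .
\end{equation}

To prove a statement w.h.p., it suffices to show that every subsequence has a further one along which the statement holds eventually, almost surely.
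We may therefore fix a realization on which Lemma~\ref{lem:transport} holds, \eqref{eq:apriori} holds eventually, and the error in Lemma~\ref{lem:stab} tends to zero.
It is enough to estimate an arbitrary subsequential limit $\bz\to(Y,X)$ of equilibria, with $\|\bz\|_4^4\to\tau$.
Put $a^2=\EE X^2$, so that $a^4\le\EE X^4\le\tau$.

The step functions $\bz$ converge weakly to $m$ in $L^2$.
By compactness, $\langle\bz,T_U\bz\rangle\to\langle m,T_Um\rangle$.
Likewise~\eqref{eq:apriori} gives $\langle m,T_Wm\rangle=0$, so $T_Wm=0$.

Let $\lambda'\ge\Lambda$, $g=g_{\lambda'}$, and $p=g^2T_Vr$.
Functions inside expectations are evaluated at $Y$.
Since $\int(r/g+gT_Vr)=\lambda'a^2$, the right side of~\eqref{eq:transport} equals
\[
\lambda'a^2-\EE\big[(X-\sqrt p\,Z)^2/g\big].
\]
The conditional mean of $X-\sqrt p\,Z$ given $Y$ is $m$.
Passing to the limit in~\eqref{eq:energy} thus gives
\begin{multline}\label{eq:master}
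\EE\frac{(X-m-\sqrt p\,Z)^2}{g}+\Big(\int\frac{m^2}{g}-\langle m,T_Um\rangle\Big)\\
+\frac\tau3\le(\lambda'-\lambda)a^2 .
\end{multline}

\emph{Step 2: the threshold.}
Suppose $\vartheta(\Lambda)<1$, which includes the case $U=0$.
Take $\lambda'=\Lambda$ and $\eps=\Lambda-\lambda$.
The bracket in~\eqref{eq:master} is at least $(1-\vartheta(\Lambda))\int m^2/g$.
With $\mD\Let\EE(X-\sqrt p\,Z)^2$, we obtain
\begin{equation}\label{eq:upper}
c\,\mD+\tau/3\le\eps a^2 .
\end{equation}
If $\eps\le0$, then $\tau=0$.
This proves the first part of Theorem~\ref{thm:threshold}.

If $\eps>0$, then $a^4\le\tau\le3\eps a^2$, so $a^2\le3\eps$ and $\tau\le9\eps^2$.
For stable equilibria, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:lower}
\eps Q\le\EE[qX^2]+C\tau .
\end{equation}
The right side is at most $Ca^2$, so $a^2\ge c\eps$.
Together with~\eqref{eq:apriori}, this proves the second part.

\emph{Step 3: the variance profile.}
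Now let $0<\eps\le\Lambda/2$, and take $\underline\lambda=\Lambda/2$, so that no constant depends on $\eps$.
The bounds on $g$ and $V$ give $ca^2\le p\le Ca^2$.
Hence
\[
\|r-p\|_1\le\EE|X^2-pZ^2|\le Ca\sqrt\mD .
\]
It follows that $(I-F_g)(p/g)=gT_V(r-p)$ has $L^2$ norm at most $Ca\sqrt\mD$.
The compact self-adjoint operator $F_g$ has $1$ as a simple eigenvalue, with eigenfunction $q/g$.
Let $t^2q/g$ be the orthogonal projection of $p/g$ onto this eigenfunction, so that $0<t\le Ca$.
Then $\|p-t^2q\|_2\le Ca\sqrt\mD$.
Dividing by $\sqrt p+t\sqrt q\ge ca$ gives $\|\sqrt p-t\sqrt q\|_2\le C\sqrt\mD$.
With $X_0\Let t\sqrt q\,Z$, we conclude that
\[
\omega\Let\big(\EE(X-X_0)^2\big)^{1/2}\le C\sqrt\mD .
\]

\emph{Step 4: the amplitude and the error.}
We have $\EE X_0^2=\EE[qX_0^2]=t^2Q$ and $\EE X_0^4=3t^4Q$.
Since $a,t\le C\sqrt\eps$,
\[
|a^2-t^2Q|+\big|\EE[qX^2]-t^2Q\big|\le C\sqrt\eps\,\omega .
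\]
By convexity of the fourth power,
\[
\tau\ge\EE X_0^4+4\EE[X_0^3(X-X_0)]\ge3t^4Q-C\eps^{3/2}\omega .
\]
Inserting these estimates in~\eqref{eq:upper} and~\eqref{eq:lower} yields
\begin{align}
c\,\omega^2&\le Qt^2(\eps-t^2)+C\eps^{3/2}\omega,\label{eq:one}\\
\eps-t^2&\le C\sqrt\eps\,\omega+C\eps^2.\label{eq:two}
\end{align}
Substituting~\eqref{eq:two} in~\eqref{eq:one} gives $\omega^2\le C\eps^{3/2}\omega+C\eps^3$.
Thus $\omega\le C\eps^{3/2}$.
Now~\eqref{eq:two} gives $\eps-t^2\le C\eps^2$.
If $t^2>\eps$, then~\eqref{eq:one} gives $t^2-\eps\le C\eps^2$.
So $|t-\sqrt\eps|\le C\eps^{3/2}$, and
\[
\EE\big(X/\sqrt\eps-\sqrt{q(Y)}\,Z\big)^2\le C\eps^2 .
\]
This coupling bounds the distance in Theorem~\ref{thm:law} for every subsequential limit.
Increasing the constant completes the proof.

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Let $0\le\lambda\le1$, and work on the events of Lemma~\ref{lem:split} and~\eqref{eq:apriori}.
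For a constant $c_1\in(0,1]$ chosen below, set
\[
\mS=\{i:|z_i|\le2C_0\},\qquad\mN=\{i:|z_i|\le c_1\}.
\]
Then $|\mS|\ge N/2$.
Let $D=\lambda I+\diag\phi'(\bz)$.
Since $\beta\to\infty$, by~\eqref{eq:phi} the diagonal entries of $D$ are at most $C$ on $\mS$, and at most $\lambda+2c_1^2$ on $\mN$.

Put $K=\Pi_\mS J'\Pi_\mN$ and $B=\Pi_\mN+tK$, with $0<t\le1$.
The norm $\|B\|$ is bounded, so Lemma~\ref{lem:split} and~\eqref{eq:trace} give $\tr B^\top(M-J')B=o_P(1)$.
As $J'$ has zero diagonal,
\begin{align*}
\tr B^\top J'B&\ge(2t-Ct^2)\|K\|_F^2,\\
\tr B^\top DB&\le(\lambda+2c_1^2)|\mN|/N+Ct^2\|K\|_F^2 .
\end{align*}
Fix a small $t$, independent of $c_1$ and $\lambda$.
Stability then implies
\begin{equation}\label{eq:gap}
t\|K\|_F^2\le(\lambda+2c_1^2)|\mN|/N+o_P(1).
\end{equation}

For fixed sets, $\|\Pi_\mS J\Pi_\mN\|_F^2$ is a sum of independent terms in $[0,2/(N\Delta)]$, with total mean at most one.
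By Bernstein's inequality, it deviates from its mean by more than $s\in(0,1)$ with probability at most $2e^{-cs^2N\Delta}$.
There are only $4^N$ pairs of sets, and $\Delta\to\infty$.
A union bound, \eqref{eq:mom}, and Lemma~\ref{lem:split} therefore give
\[
\|K\|_F^2\ge c_V|\mN|/(2N)-o_P(1).
\]
Choose $\lambda_0,c_1>0$ with $\lambda_0+2c_1^2\le tc_V/4$.
Then~\eqref{eq:gap} gives $|\mN|/N=o_P(1)$.

Finally, $h=T_W1$ takes values in $[\eps_W,1]$.
By the Cauchy--Schwarz inequality for $T_W$ and~\eqref{eq:apriori}, $|\langle h,\bz\rangle|\le\langle\bz,T_W\bz\rangle^{1/2}\to0$.
On the other hand, $\langle h,|\bz|\rangle\ge\eps_Wc_1-o_P(1)$.
So w.h.p.\ the positive and negative parts of $\bz$ both have $L^1$ norm at least $\eps_Wc_1/3$.
Since $\|\bz\|_2\le C_0$, each sign is held by a fraction at least $(\eps_Wc_1/(3C_0))^2$ of the agents.
The theorem follows for a sufficiently small $c_0\le c_1$.

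\subsection{Proof of Theorem~\ref{thm:weak}, Part 2}\label{app:weak}
The functions $g_\lambda$ are constant on blocks.
Replacing $m$ by its block averages preserves $T_Wm$ and $\langle m,T_Um\rangle$, and decreases $\int m^2/g_\lambda$.
So the supremum defining $\vartheta$ is attained, and its maximizers are constant on blocks.
By Proposition~\ref{prop:eig}, $\vartheta$ decreases strictly and continuously to zero, which defines $\Lambda_1$.
Write $g=g_{\Lambda_1}$.
Since $\|F_g\|<1$, the powers of $g^2T_V$ decay geometrically on $L^2$, and $\sigma_*^2=\sum_{k\ge1}(g^2T_V)^k(m_*^2)$ is well defined.

\emph{Step 1: the shape.}
Use~\eqref{eq:master} with $\lambda'=\Lambda_1$.
Its bracket is a nonnegative quadratic form on $\ker T_W$.
Hence $\tau=0$ if $\lambda\ge\Lambda_1$.

Let $\lambda=\Lambda_1-\eps$, and consider a limit with $a>0$.
Replace $X$ by $X/a$, and rescale $m$, $r$, and $p$ accordingly.
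The null space of the quadratic form is spanned by $m_*$.
As $T_U$ has finite rank, the form is coercive on the orthogonal complement of $m_*$ in $\ker T_W$.
So, for some $t$ with $|t|\le C$,
\[
\EE(X-m-\sqrt p\,Z)^2+\|m-tm_*\|_2^2\le C\eps .
\]
Taking conditional second moments gives $\|r-p-t^2m_*^2\|_1\le C\sqrt\eps$.
Moreover,
\[
(I-g^2T_V)(p-t^2\sigma_*^2)=g^2T_V(r-p-t^2m_*^2).
\]
The operator on the left is invertible, and $p\ge c$.
Thus $\|\sqrt p-|t|\sigma_*\|_2\le C\sqrt\eps$, and
\[
\EE(X-tm_*-|t|\sigma_*Z)^2\le C\eps .
\]
Comparing second moments gives $\big||t|-1\big|\le C\sqrt\eps$.

The claimed distance bound therefore holds w.h.p.\ for all equilibria with $\|\bz\|_2\ge\delta$.
Here $\delta>0$ is any fixed number, and $C$ does not depend on it.
By a diagonal argument, $\delta$ can be replaced by some sequence tending to zero.
It remains to exclude stable equilibria with $\|\bz\|_2\le\delta_N$, for any given $\delta_N\to0$.

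\emph{Step 2: small equilibria are unstable.}
Build the matrices $P_k$ with $\lambda'=\Lambda_1$.
Let $\bfm_*=(m_*(y_i))_i$ and $\bw=\sum_{k<L}P_k\bfm_*$.
By Lemma~\ref{lem:paths}, $\lim_N\EE\|P_k\bfm_*\|_4^4$ decays geometrically in $k$.
Let $L\to\infty$ sufficiently slowly with $N$.
That lemma and~\eqref{eq:telescope} give $\|\bw\|_4=O_P(1)$,
\[
\|(\Lambda_1I-J)\bw-G^{-1}\bfm_*\|_2=o_P(1),
\]
and $\int_{\mI_k}(\bw-m_*)=o_P(1)$ for every block.
Since $m_*/g$ is constant on blocks and $\int m_*^2/g=\langle m_*,T_Um_*\rangle$,
\begin{equation}\label{eq:test}
\langle\bw,(\Lambda_1I-J)\bw\rangle=\langle m_*,T_Um_*\rangle+o_P(1).
\end{equation}

Suppose $\|\bz\|_2\le\delta_N$.
Let $\mS$ consist of the agents with $z_i^2\le\delta_N$ whose cells lie in a single block.
Then $|\mS^c|/N\le\delta_N+O(1/N)$.
Obtain $\tilde\bw$ from $\Pi_\mS\bw$ by adding a constant on the part of $\mS$ in each block, chosen so that $\tilde\bw$ and $m_*$ have the same block integrals.
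Then $\|\tilde\bw-\bw\|_2=o_P(1)$, $\|\tilde\bw\|_4=O_P(1)$, and $\|\tilde\bw\|_2\ge\|m_*\|_2>0$.
Also $T_W\tilde\bw=0$ and $\langle\tilde\bw,T_U\tilde\bw\rangle=\langle m_*,T_Um_*\rangle$.
Lemma~\ref{lem:split}, \eqref{eq:mean}, and~\eqref{eq:test} now give
\[
\langle\tilde\bw,M\tilde\bw\rangle=\Lambda_1\|\tilde\bw\|_2^2+o_P(1).
\]
If $\bz$ were stable, \eqref{eq:stable} and~\eqref{eq:phi} would bound the left side by $(\Lambda_1-\eps+2\delta_N)\|\tilde\bw\|_2^2$.
W.h.p.\ this is impossible, which completes the proof.

\end{document}
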